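\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\Or}{\mathcal{O}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Short Proofs of Bounds for Invariance Pressure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract: }A regular periodic trajectory through the interior
of a control set, with control values away from the boundary of the control
range, bounds the invariance pressure by the sum of its positive Lyapunov
exponents plus the mean of the potential. We prove this theorem of Colonius,
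Santana and Cossich by rounding to the integer lattice and rescaling once. We
also include their lower bound for sets of positive finite volume, and we derive
their formula for controllable hyperbolic linear systems whose control range is
any compact neighborhood of the origin.

\medskip
\noindent\textbf{Keywords:} invariance pressure, control sets, Lyapunov exponents

\noindent\textbf{AMS subject classification.} 93C15, 37B40, 94A17

\section{Introduction}

Invariance entropy is the growth rate of the number of open-loop controls needed
to keep a system in a given set. It goes back to Nair, Evans, Mareels and Moran
\cite{NEMM} and to Colonius and Kawan \cite{CK}, and the theory is developed in
Kawan \cite{KawanBook}. Weighting the controls by a potential leads to the
invariance pressure of Colonius, Cossich and Santana \cite{CCS1,CCS2}. In
\cite{Bounds} these authors bound the pressure of a control set from above in
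terms of regular periodic trajectories. They combine this with a volume estimate
to compute it for hyperbolic linear systems. A discrete-time counterpart is
given in \cite{CCS3}.

The difficult part of \cite{Bounds} is the upper bound. Its proof there takes
over, without reproducing it, the long construction by which Kawan
\cite{Kawan11}, \cite[Theorem 5.1]{KawanBook} treated invariance entropy. The
estimates of da Silva and Kawan \cite{dSK} also build on Kawan's theorem. The
only simplification of his proof known to us, \cite[Theorem 6.2]{CCS2}, is
restricted to linear systems.

Here we give a short and complete proof for nonlinear systems. We keep the
strategy of \cite{NEMM,Kawan11}: finitely many corrections of the periodic
control, computed from the linearization, bring a small neighborhood back into
itself, and this is repeated. Two choices remove the estimates that were needed
to carry it out.

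First, we do not subdivide a cube of initial states and then estimate how the
pieces grow. Instead we round the \emph{final} state of the linearized system
after $k$ periods to the nearest integer point. The error is at most $1/2$ for
every $k$, so a small cube returns to itself by the definition of the
derivative. No Floquet or Jordan normal form, auxiliary growth constants or
uniform bound on the steering controls are needed, and the Lyapunov exponents
appear only when the integer points are counted. (Covering the image of a small
cube under the derivative is familiar from Ruelle's inequality \cite{Ruelle}.)

Second, we use that the corrections can be confined to a time interval which
does not depend on $k$. Their effect on the mean of the potential is then
$O(1/k)$, and no continuity argument is required. Moreover, the periodic control
may take arbitrary admissible values outside that interval. For linear systems
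it can therefore rest at a minimizer of the potential, which replaces the
approximation argument in \cite{Bounds}.

Apart from linear algebra and calculus, the proofs use only textbook facts on
differential equations. Section \ref{S2} fixes the notation and proves two
elementary lemmas on control sets. Section \ref{S3} contains the upper bound.
Section \ref{S4} records the lower bound, with the usual volume argument. The
formula for linear systems follows in Section \ref{S5}, and Section \ref{S6}
gives an example.

\section{Preliminaries}\label{S2}

We work in the setting of \cite{Bounds}. The two lemmas of this section are
standard in substance, and we prove them to keep the paper self-contained.

\subsection{Control sets and linearization}

Let $M$ be a smooth Riemannian manifold of dimension $d$, let $U\subset\R^m$ be
compact, and let $\U$ consist of the measurable functions $\omega:\R\to\R^m$
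with values in $U$ almost everywhere. We study
\begin{equation}\label{sys}
\dot x(t)=F(x(t),\omega(t)),\quad\omega\in\U,
\end{equation}
where $F:M\times\R^m\to TM$ is $C^1$ and each $F_u=F(\cdot,u)$ is a vector
field. The solutions $\varphi(t,x,\omega)=\varphi_{t,\omega}(x)$, $\omega\in\U$,
are assumed to exist for all $t\in\R$. Put
\[
\Or^+(x):=\{\varphi(t,x,\omega);\ t\ge0,\ \omega\in\U\},\qquad
\Or^-(x):=\{y\in M;\ x\in\Or^+(y)\}.
\]

\begin{definition}\label{cs}
A \textbf{\textit{control set}} is a set $D\subset M$ which is maximal among the
sets with the following two properties:

(i) every $x\in D$ admits a control $\omega\in\U$ with
$\varphi(\R_+,x,\omega)\subset D$;

(ii) $y\in\overline{\Or^+(x)}$ for all $x,y\in D$.
\end{definition}

Both properties pass to unions of chains. By Zorn's lemma, every set which has
them lies in a control set. The first lemma is the well-known no-return
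property.

\begin{lemma}\label{noreturn}
If $x$ and $y=\varphi(t,x,\omega)$, $t\ge0$, belong to a control set $D$, then
$\varphi([0,t],x,\omega)\subset D$.
\end{lemma}

\begin{proof}
Let $E:=D\cup\varphi([0,t],x,\omega)$. Then $E$ satisfies (i), since one can
follow the arc to $y$ and then stay in $D$. Write $p\to q$ for
$q\in\overline{\Or^+(p)}$. This relation is transitive by continuous dependence
on initial values, and $p\to y\to x\to q$ for all $p,q\in E$. So $E$ satisfies
(ii), and maximality gives $E=D$.
\end{proof}

Fix $(x_0,\omega_0)\in M\times\U$. In local coordinates, the
\textbf{\textit{linearization}} along $x(t)=\varphi(t,x_0,\omega_0)$ is
\[
\dot\xi(t)=D_1F(x(t),\omega_0(t))\,\xi(t)+D_2F(x(t),\omega_0(t))\,\mu(t),
\quad\mu\in L^\infty(\R,\R^m).
\]
Its solution $\phi(t,y,\mu)$ with initial value $y\in T_{x_0}M$ is linear in
$(y,\mu)$. We use the theorem on differentiable dependence of solutions (Sontag
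\cite[Chapter 2, Theorem 1]{Sontag}, applied in finitely many charts along the
trajectory): for $\tau>0$, the map $(x,\omega)\mapsto\varphi(\tau,x,\omega)$ is
defined near $(x_0,\omega_0)$ in $M\times L^\infty([0,\tau],\R^m)$, and it is
Fr\'echet differentiable at this point with derivative $\phi(\tau,\cdot,\cdot)$.

The pair $(x_0,\omega_0)$ is \textbf{\textit{regular}} on $[0,\sigma]$ if the
linearization is controllable there, that is, if
$\mu\mapsto\phi(\sigma,y,\mu)$ is surjective for every $y$. It is
$T$-\textbf{\textit{periodic}} if $\omega_0$ has period $T>0$ and
$\varphi(T,x_0,\omega_0)=x_0$. In that case
$\Phi:=\mathrm d_{x_0}\varphi_{T,\omega_0}$ is an automorphism of $T_{x_0}M$, and
$\phi(kT,y,0)=\Phi^ky$ for $k\in\mathbb N$. The \textbf{\textit{Lyapunov
exponents}} $\rho_1,\dots,\rho_r$ are the distinct values of
$\frac1T\log|\lambda|$ for the eigenvalues $\lambda$ of $\Phi$. Grouping the real
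generalized eigenspaces accordingly gives a $\Phi$-invariant splitting
\begin{equation}\label{split}
T_{x_0}M=L_1\oplus\dots\oplus L_r,\qquad d_j:=\dim L_j,
\end{equation}
in which $\Phi_j:=\Phi|_{L_j}$ has spectral radius $e^{T\rho_j}$.

\subsection{Invariance pressure}

Let $K\subset M$ be compact and nonempty; we always assume this of $K$. The pair
$(K,Q)$ is \textbf{\textit{admissible}} if each point of $K$ can be kept in $Q$
for all $t\geq0$ by some control. By Definition \ref{cs}(i) this holds whenever
$K\subset D\subset Q$ for a control set $D$. A set $\Sp\subset\U$ is
$(\tau,K,Q)$-\textbf{\textit{spanning}} if each $x\in K$ satisfies
$\varphi([0,\tau],x,\omega)\subset Q$ for some $\omega\in\Sp$. For a
\textbf{\textit{potential}} $f\in C(U,\R)$ let
$(S_\tau f)(\omega):=\int_0^\tau f(\omega(t))\,dt$. The
\textbf{\textit{invariance pressure}} is
\[
P_{inv}(f,K,Q):=\limsup_{\tau\to\infty}\frac1\tau\log a_\tau(f,K,Q),\qquad
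a_\tau(f,K,Q):=\inf_{\Sp}\sum_{\omega\in\Sp}e^{(S_\tau f)(\omega)},
\]
where $\Sp$ runs through the $(\tau,K,Q)$-spanning sets.

The second lemma shows that it suffices to return one small set to itself at one
instant. The concatenation argument is that of
\cite[Propositions 3.8 and 4.2]{CCS2}.

\begin{lemma}\label{return}
Let $D$ be a control set, let $W\subset D$ have nonempty interior, and let
$\tau>0$. Suppose that $\Sp\subset\U$ is finite and that each $x\in W$ satisfies
$\varphi(\tau,x,\omega)\in W$ for some $\omega\in\Sp$. Then for all compact
$K\subset D$, all $Q\supset D$ and all $f\in C(U,\R)$,
\[
P_{inv}(f,K,Q)\le\frac1\tau\log\sum_{\omega\in\Sp}e^{(S_\tau f)(\omega)}.
\]
\end{lemma}

\begin{proof}
By Definition \ref{cs}(ii), each point of $K$ can be steered into $\inte W$, and
the same time and control work for nearby points. By compactness, finitely many
pairs $(t_i,\nu_i)\in\R_+\times\U$, $i=1,\dots,p$, serve all of $K$.

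Given $t>0$, let $n:=\lceil t/\tau\rceil$. Form all concatenations of one piece
$\nu_i|_{[0,t_i)}$ with $n$ pieces $\omega|_{[0,\tau)}$, $\omega\in\Sp$, and
extend each to an element of $\U$. Every $x\in K$ is taken into $W$ by one of
them at the time $t_i+n\tau\ge t$. By Lemma \ref{noreturn} these controls form a
$(t,K,Q)$-spanning set. Since $t_i+n\tau-t\le c:=\tau+\max_it_i$, we get
\[
a_t(f,K,Q)\le p\,e^{c\|f\|_\infty}
\Big(\sum_{\omega\in\Sp}e^{(S_\tau f)(\omega)}\Big)^{n}.
\]
Now take logarithms, divide by $t$ and use $n/t\to1/\tau$.
\end{proof}

\section{The upper bound}\label{S3}

We come to the main result. Taking $\sigma=T$ and passing to the infimum over
the periodic pairs, one obtains \cite[Theorem 3.1]{Bounds}. The compactness of
$\overline D$ assumed there is not needed.

\begin{theorem}\label{upper}
Let $D$ be a control set of system (\ref{sys}), and let
$(x_0,\omega_0)\in\inte D\times\U$ be a $T$-periodic pair with Lyapunov exponents
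$\rho_j$ of multiplicities $d_j$. Suppose that, for some $\sigma\in(0,T]$, the
pair is regular on $[0,\sigma]$ and $\omega_0(t)$ lies in a compact subset of
$\inte U$ for almost all $t\in[0,\sigma]$. Then for all compact $K\subset D$, all
$Q\supset D$ and all $f\in C(U,\R)$, the pair $(K,Q)$ is admissible and
\[
P_{inv}(f,K,Q)\le\sum_{j=1}^rd_j\max\{0,\rho_j\}
+\frac1T\int_0^Tf(\omega_0(t))\,dt.
\]
\end{theorem}

\begin{proof}
Admissibility was noted above. Choose coordinates near $x_0$ in which $x_0=0$
and the spaces $L_j$ in (\ref{split}) are coordinate subspaces of $\R^d$. Let
$|\cdot|$ be the maximum norm, $\|\cdot\|$ the induced operator norm and
$C:=[-1,1]^d$. Fix an integer $k\ge1$ and put $\tau:=kT$.

\textbf{Step 1: Rounding.} Consider the finite set
\[
Z_k:=\{z\in\mathbb Z^d;\ |\Phi^ky-z|\le\tfrac12\text{ for some }y\in C\}.
\]
For each $z\in Z_k$, regularity provides $\mu_z\in L^\infty(\R,\R^m)$, vanishing
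outside $[0,\sigma]$, with $\phi(\sigma,\Phi^{-k}z,\mu_z)=0$. This solution
remains zero after time $\sigma$. Hence, by linearity,
\[
\phi(\tau,y,\mu_z)=\phi(\tau,y-\Phi^{-k}z,0)=\Phi^ky-z\quad\text{for all }y\in\R^d.
\]

\textbf{Step 2: Rescaling.} The pairs $(y,\mu_z)$ with $y\in C$ and $z\in Z_k$
form a bounded set. So the definition of the derivative gives, uniformly in
these $y$ and $z$,
\begin{equation}\label{taylor}
\varphi(\tau,by,\omega_0+b\mu_z)=b(\Phi^ky-z)+o(b)\quad\text{as }b\searrow0.
\end{equation}
Fix $b>0$ so small that $W:=bC$ lies in the chart and in $D$, that the controls
$\omega_z:=\omega_0+b\mu_z$, $z\in Z_k$, belong to $\U$, and that the remainder
in (\ref{taylor}) has norm at most $b/2$. Given $y\in C$, let $z$ be an integer
point nearest to $\Phi^ky$. Then $z\in Z_k$ and
\[
|\varphi(\tau,by,\omega_z)|\le b/2+b/2=b.
\]
Thus each point of $W$ is returned to $W$ at time $\tau$ by some $\omega_z$.

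\textbf{Step 3: Counting.} For $z\in Z_k$, each coordinate belonging to $L_j$ is
an integer of modulus at most $\|\Phi_j^k\|+\frac12$. Hence
$\#Z_k\le\prod_j(2\|\Phi_j^k\|+2)^{d_j}$. Since $\omega_z=\omega_0$ outside
$[0,\sigma]$, we also have
$(S_\tau f)(\omega_z)\le k(S_Tf)(\omega_0)+2\sigma\|f\|_\infty$. Now Lemma
\ref{return} yields
\[
P_{inv}(f,K,Q)\le\sum_{j=1}^r\frac{d_j}{kT}\log\big(2\|\Phi_j^k\|+2\big)
+\frac1T(S_Tf)(\omega_0)+\frac{2\sigma\|f\|_\infty}{kT}.
\]
This holds for every $k$. By the spectral radius formula
$\|\Phi_j^k\|^{1/k}\to e^{T\rho_j}$, so the $j$th term of the sum tends to
$d_j\max\{0,\rho_j\}$ as $k\to\infty$. The theorem follows.
\end{proof}

\begin{remark}
For $f=0$ and $\sigma=T$ this proves Kawan's bound for invariance entropy,
\cite[Theorem 5.1]{KawanBook}. The cube $W$ depends on $k$. This causes no
difficulty, because its size does not enter the bound in Lemma \ref{return}.
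\end{remark}

\section{The lower bound}\label{S4}

The next result is \cite[Theorem 4.1]{Bounds}, and we need it in Section
\ref{S5}. The proof is a condensed form of the volume comparison given there;
for invariance entropy see \cite{CK,KawanBook}.

\begin{theorem}\label{lower}
Let $(K,Q)$ be an admissible pair of measurable sets of positive finite volume,
and let $f\in C(U,\R)$. Put
\[
\beta(\tau):=\inf\,(S_\tau f)(\omega),\qquad
\gamma(\tau):=\inf\int_0^\tau\operatorname{div}F_{\omega(s)}(\varphi(s,x,\omega))\,ds,
\]
where $(x,\omega)\in K\times\U$ ranges over the pairs with
$\varphi([0,\tau],x,\omega)\subset Q$. Then
\[
P_{inv}(f,K,Q)\ge\limsup_{\tau\to\infty}\frac1\tau
\big(\beta(\tau)+\max\{0,\gamma(\tau)\}\big).
\]
\end{theorem}

\begin{proof}
Let $\Sp$ be $(\tau,K,Q)$-spanning. To bound its total weight from below, we may
discard the controls which keep no point of $K$ in $Q$ on $[0,\tau]$. Each
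remaining weight is at least $e^{\beta(\tau)}>0$, so we may also assume that
$\Sp$ is finite. By Liouville's formula, the integral in the definition of
$\gamma(\tau)$ equals $\log|\det\mathrm d_x\varphi_{\tau,\omega}|$. Hence $K$ is
covered by the measurable sets
\[
K_\omega:=\{x\in K;\ \varphi_{\tau,\omega}(x)\in Q\text{ and }
|\det\mathrm d_x\varphi_{\tau,\omega}|\ge e^{\gamma(\tau)}\},\quad\omega\in\Sp.
\]
A change of variables gives $e^{\gamma(\tau)}\vol K_\omega\le\vol Q$, and
$K\subset Q$ gives $\vol K_\omega\le\vol Q$. Therefore
\[
\sum_{\omega\in\Sp}e^{(S_\tau f)(\omega)}\ge e^{\beta(\tau)}\,\#\Sp
\ge\frac{\vol K}{\vol Q}\,e^{\beta(\tau)+\max\{0,\gamma(\tau)\}}.
\]
Take the infimum over $\Sp$ and then the exponential growth rate.
\end{proof}

\section{The formula for linear systems}\label{S5}

We now turn to
\begin{equation}\label{lin}
\dot x(t)=Ax(t)+B\omega(t),\quad\omega\in\U,
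\end{equation}
with $A\in\R^{d\times d}$ and $B\in\R^{d\times m}$. The matrix $A$ is
\textbf{\textit{hyperbolic}} if it has no eigenvalue on the imaginary axis. For
existence and uniqueness of the control set in the following statement see
\cite[Theorem 6.1]{CCS2} and the references given there. The statement covers
all compact $K\subset D$ with nonempty interior, and thus contains
\cite[Theorem 5.2]{Bounds}.

\begin{theorem}\label{formula}
Let $(A,B)$ be controllable, $A$ hyperbolic and $U$ a compact neighborhood of
$0$. Denote by $D$ the unique control set of (\ref{lin}) with nonempty interior.
Then for all compact $K\subset D$ of positive Lebesgue measure and all
$f\in C(U,\R)$,
\[
P_{inv}(f,K,D)=h+\min_{u\in U}f(u),\qquad
h:=\sum_{\lambda}\max\{0,\operatorname{Re}\lambda\},
\]
where the eigenvalues $\lambda$ of $A$ are counted with algebraic multiplicity.
\end{theorem}

\begin{proof}
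\textbf{Step 1: The upper estimate.} Let $u_0\in U$ minimize $f$. For $T>1$ let
$\omega_0$ be the $T$-periodic control which equals $0$ on $[0,1)$ and $u_0$ on
$[1,T)$. Since $A$ is hyperbolic, we can define
$x_0:=(I-e^{TA})^{-1}\varphi(T,0,\omega_0)$, and then $(x_0,\omega_0)$ is
$T$-periodic. The linearization is (\ref{lin}) without control constraint. So the
pair is regular on $[0,1]$, and $\Phi=e^{TA}$.

We check that $x_0\in\inte D$. For each basis vector $e_i$ choose
$\mu_i\in L^\infty(\R,\R^m)$, vanishing outside $[0,1]$, with
$\phi(1,e_i,\mu_i)=0$. Then
\[
\varphi\Big(T,x_0+y,\omega_0+\sum_iv_i\mu_i\Big)=x_0+e^{TA}(y-v)
\quad\text{for }y,v\in\R^d,
\]
and this control belongs to $\U$ for small $v$. The choices $v=y$ and $y=0$ show
that $E:=\Or^-(x_0)\cap\Or^+(x_0)$ is a neighborhood of $x_0$. The set $E$ has
properties (i) and (ii) of Definition \ref{cs}: from each of its points one can
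move within $E$ to $x_0$, and then follow the periodic trajectory or move to any
other point of $E$. Hence $E$ lies in a control set, which must be $D$.

Theorem \ref{upper} with $\sigma=1$ now gives
\[
P_{inv}(f,K,D)\le h+f(u_0)+\frac{f(0)-f(u_0)}{T},
\]
and we let $T\to\infty$.

\textbf{Step 2: The lower estimate.} If $h=0$, it suffices to note that
$a_\tau(f,K,D)\ge e^{\tau\min f}$. Otherwise let $\pi$ be the projection onto the
unstable subspace $E^u$ of $A$ along the stable subspace. In the identity
\[
\pi x=e^{-tA}\pi\varphi(t,x,\omega)-\int_0^te^{-sA}\pi B\omega(s)\,ds,\quad t\ge0,
\]
the norm of $e^{-sA}\pi$ decays exponentially. So there is a constant $c$ with
$|\pi x|\le c(1+|\varphi(t,x,\omega)|)$ for all $x$, $t\ge0$ and $\omega\in\U$.
All points of $D$ can be steered into one fixed ball centered in $D$. Hence
$\pi D$ is bounded. By Fubini's theorem, $\pi K$ has positive volume in $E^u$.

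The projected trajectories solve $\dot y=Ay+\pi B\omega$ on $E^u$, and this
system has constant divergence $\operatorname{tr}(A|_{E^u})=h$. For it the pair
$(\pi K,\overline{\pi D})$ is admissible, and every $(\tau,K,D)$-spanning set is
$(\tau,\pi K,\overline{\pi D})$-spanning. By Theorem \ref{lower},
\[
P_{inv}(f,K,D)\ge P_{inv}(f,\pi K,\overline{\pi D})\ge h+\min_{u\in U}f(u).\qedhere
\]
\end{proof}

\begin{remark}
The periodic point $x_0$ is found as in \cite{Bounds}, where this step is
credited to da Silva and Kawan. A short regular piece is inserted into a long
periodic control also in \cite[Proposition 3.11]{dSK}, there for controls with
values in $\inte U$.
\end{remark}

\section{An example}\label{S6}

The proof of \cite[Theorem 5.2]{Bounds} approximates a minimizing control by
controls with values in $\inte U$. This presupposes
$\min_Uf=\inf_{\inte U}f$, which holds for convex $U$ but not for every compact
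neighborhood of the origin. The freedom to take $\sigma<T$ in Theorem
\ref{upper} is what covers the remaining cases.

To see this, consider the scalar system
\[
\dot x=x+\omega(t),\qquad U=[-1,1]\cup\{2\},\qquad f(u)=2-u.
\]
Motion in both directions is possible exactly at the points of $D=(-2,1)$, which
is the control set with nonempty interior. Every periodic pair has Lyapunov
exponent $1$, and $f>1$ on $\inte U$. Hence periodic controls with values in
$\inte U$ give no upper bound below $2$. Theorem \ref{formula} shows that
\[
P_{inv}(f,K,D)=1+f(2)=1
\]
for every compact $K\subset D$ of positive measure.

\end{document}
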